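# Global Convergence of Schwarz Methods for Scalar Convex Problems without a Stable Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel and successive Schwarz methods are studied for scalar convex integral functionals with the structure of the $s$-Laplacian, $1<s<\infty$, on a bounded open set in $\mathbb R^d$. Convergence in the $W^{1,s}$ norm is proved without a stable space decomposition, provided that the errors stay bounded in $L^\infty$. This proviso holds automatically if $s>d$, and also if the local problems are solved exactly and the initial error is bounded. The subdomains may be any open sets and may change from step to step, as long as every point has a neighbourhood that is treated infinitely often. A local solver need only achieve a fixed fraction of the optimal decrease. For the exact successive method, the energy error is also bounded in terms of the maximum norm error, independently of the subdomains. Applications to vanishing overlaps and to finite elements are given.

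## 1 Introduction

For symmetric linear elliptic problems, the Schwarz alternating method converges in energy for every finite open cover of the domain. It is enough that the sum of the local spaces is dense, see Halperin [7] and Lions [13]. A stable decomposition is needed only for a uniform rate.

The nonlinear theory is less complete. Tai and Xu [19] analysed parallel and successive subspace correction for a class of convex functionals that includes the energy of the $s$-Laplacian. They assume that each $v$ splits into local components whose norms are bounded by $C_1\|v\|$. Assumptions of this kind also underlie the later theory, see [1], [9], [12], [15], [18]. They force the sum of the local spaces to be closed. This can fail already for two subdomains whose overlap shrinks near the boundary.

The same restriction occurs in approximation theory. The alternating algorithm converges in a uniformly convex and uniformly smooth Banach space if the sum of the subspaces is closed, see Deutsch [5] and Pinkus [16]. Deutsch asked whether closedness is needed; the history of that question is described in [2]. Maximum principle arguments, as in [14], do not need a closed sum, but they give pointwise or uniform convergence. The remaining difficulty is to show that no part of the energy error escapes towards the boundary without being dissipated.

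This work removes the stable decomposition for domain decomposition of scalar problems of $s$-Laplace type, when the errors are bounded in $L^\infty$. In particular, the exact methods converge in norm for every finite open cover of every bounded open set, if the load, the boundary data and the initial value are bounded. For $s>d$ no such restriction on the data is needed.

The order of the subdomains is also arbitrary. A result of this form cannot follow from convexity and smoothness alone, because it is false for three general subspaces of a Hilbert space, even for a quadratic functional [10]. We do not treat systems, coarse spaces, or unbounded errors.

The proof follows the sequence of values of the error at each point and shows that oscillations which carry a gradient have a cost in energy. It uses four known tools:

- the quasi-norm inequalities of [3] and [6];
- the play operator of hysteresis theory [4];
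- a version of the pairing of minima and maxima used in rainflow counting and topological persistence [4], [17];
- an absorption argument in the spirit of hole filling [20].

To our knowledge, the two estimates obtained from them, Lemmas 3.3 and 3.4, are new.

## 2 The minimization problem and the Schwarz methods

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $1<s<\infty$ and $s'=s/(s-1)$. Put $V=W_0^{1,s}(\Omega)$, with $\|v\|_V=\|\nabla v\|_{L^s}$. Given $g\in W^{1,s}(\Omega)$ and $f\in V'$, consider

$$\min_{v\in g+V}F(v),\qquad F(v)=\int_\Omega W(x,\nabla v)\,dx-\langle f,v-g\rangle. \tag{1}$$

For an open set $G\subset\Omega$, let $V(G)=W_0^{1,s}(G)$, extended by zero. Fix $\gamma\in(0,1]$. We call $e\in V(G)$ a *correction of $v$ on $G$* if

$$F(v)-F(v+e)\ge\gamma\Big(F(v)-\min_{w\in V(G)}F(v+w)\Big). \tag{2}$$

The value $\gamma=1$ corresponds to exact local solves.

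**Algorithm 2.1** *[A parallel Schwarz method].*

1. *Fix $u^0\in g+V$ and $\alpha\in(0,1]$.*
2. *Given $u^n$, select open sets $\Omega_i^n\subset\Omega$ and weights $\alpha_i^n\ge\alpha$, $1\le i\le m_n$, with $\sum_i\alpha_i^n\le1$. Compute a correction $e_i^n$ of $u^n$ on each $\Omega_i^n$.*
3. *Put $u^{n+1}=u^n+\sum_i\alpha_i^ne_i^n$ and repeat.*

**Algorithm 2.2** *[A successive Schwarz method].*

1. *Fix $u^0\in g+V$.*
2. *Given $u^n$, select an open set $\Omega_1^n\subset\Omega$ and compute a correction $e_1^n$ of $u^n$ on it.*
3. *Put $u^{n+1}=u^n+e_1^n$ and repeat.*

Algorithm 2.2 is the case $m_n=\alpha=1$ of Algorithm 2.1. With a fixed finite cover and exact solves, they include the two methods of [19] for the subspaces $V(\Omega_i)$.

## 3 Global convergence of the methods

### 3.1 Assumptions on the functional

Let $W(x,\xi)$ be measurable in $x$ and continuously differentiable in $\xi$. Write $A=\partial_\xi W$ and suppress the argument $x$. We assume that $W(0)=0$, $A(0)=0$ and, for some $K,L>0$ and $\kappa\ge0$,

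$$\begin{aligned}
(A(\xi)-A(\zeta))\cdot(\xi-\zeta)&\ge K(\kappa+|\xi|+|\zeta|)^{s-2}|\xi-\zeta|^2,\\
|A(\xi)-A(\zeta)|&\le L(\kappa+|\xi|+|\zeta|)^{s-2}|\xi-\zeta|.
\end{aligned}\tag{3}$$

Then $F$ is strictly convex and coercive, and (1) has a unique solution $u$. It is convenient to work with errors. For $p,q\in\mathbb R^d$, define

$$\begin{aligned}
\Phi(p)&=W(\nabla u+p)-W(\nabla u)-A(\nabla u)\cdot p,\qquad J=\Phi',\\
D(p,q)&=\Phi(p)-\Phi(q)-J(q)\cdot(p-q).
\end{aligned}$$

Thus $\Phi(p)=D(p,0)\ge0$. For $y\in V$ we set

$$\mathcal E(y)=\int_\Omega\Phi(\nabla y)\,dx=F(u+y)-F(u),\qquad d_n=\mathcal E(u^n-u).$$

Unless stated otherwise, $C$ and the constants in $\approx$ depend only on $s,K,L$. With $H(\xi)=(\kappa+|\xi|)^{(s-2)/2}\xi$, the standard quasi-norm inequalities [3], [6] read

$$D(p,q)\approx(\kappa+|\nabla u+q|+|p-q|)^{s-2}|p-q|^2\approx|H(\nabla u+p)-H(\nabla u+q)|^2. \tag{4}$$

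In particular,

$$D(p,q)\approx D(q,p),\qquad D(p,p')\le C\big(D(p,q)+D(p',q)\big). \tag{5}$$

We also have

$$\Phi(p)-\Phi(q)\le CM^{-1}\Phi(p)+CM^sD(p,q),\qquad M\ge1. \tag{6}$$

Indeed, let $\bar p=q+M(p-q)$. Convexity gives $\Phi(p)-\Phi(q)\le\Phi(\bar p)/M$. By (5), $\Phi(\bar p)\le C(\Phi(p)+D(p,q)+D(\bar p,q))$, and by (4), $D(\bar p,q)\le CM^{s+1}D(p,q)$.

For fields bounded in $L^s$, (4) and Hölder's inequality show that $\int D(p_k,q_k)\to0$ implies $\|p_k-q_k\|_{L^s}\to0$.

Two facts about Sobolev functions will be used freely, see [8, Chapter 1]:

- The gradients of two functions agree almost everywhere on any level set of their difference.
- If $\psi\in W^{1,s}(\Omega)$ and $|\psi|\le|e|$ for some $e\in V(G)$, then $\psi\in V(G)$.

### 3.2 Assumptions on the subdomains

Our only requirement is the following.

$$\text{Each point of }\Omega\text{ has a neighbourhood contained in }\Omega_i^n\text{ for infinitely many }(n,i). \tag{7}$$

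It holds for any finite or countable open cover of $\Omega$ whose members are all selected infinitely often. Nothing is assumed about the boundaries, the size of the overlaps, or the time between two visits to a subdomain.

### 3.3 Chains and the play operator

A *chain* is a finite or infinite sequence $y_0,y_1,\dots$ in $V$, together with fields $q_1,q_2,\dots$ in $L^s(\Omega)^d$, such that

$$\int_\Omega J(q_k)\cdot\nabla\psi\,dx=0\quad\text{whenever }\psi\in W^{1,s}(\Omega)\text{ and }|\psi|\le|y_k-y_{k-1}|. \tag{8}$$

Its *defects* and its *size* are

$$\varepsilon_k=\int_{\{y_k\ne y_{k-1}\}}\big(D(\nabla y_{k-1},q_k)+D(\nabla y_k,q_k)\big)\,dx,\qquad E=\sup_k\mathcal E(y_k)+\sum_k\varepsilon_k.$$

There are two symmetries, and both preserve the size. A finite chain can be read backwards. Also, $(-y_k,-q_k)$ is a chain for the reflected integrand $\Phi(-p)$, which satisfies our assumptions with the same constants.

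**Lemma 3.1** *List the functions $u^n-u+\sum_{i\le j}\alpha_i^ne_i^n$, for $n\ge0$ and $0\le j<m_n$, in lexicographic order. With suitable fields $q_k$, they form a chain of finite size. For Algorithm 2.2 with $\gamma=1$, one can take $q_k=\nabla y_k$.*

**Proof.** Let $\hat u_i^n$ minimize $F$ on $u^n+V(\Omega_i^n)$, and put $\Delta_i^n=F(u^n)-F(\hat u_i^n)$. To the step that adds $\alpha_i^ne_i^n$, assign the field $q=\nabla(\hat u_i^n-u)$. Then (8) follows from the Euler equations of $\hat u_i^n$ and $u$.

By convexity and (2), every listed function has $\mathcal E\le d_0$, and

$$d_n-d_{n+1}\ge\alpha\gamma\sum_i\Delta_i^n. \tag{9}$$

Let $p=\nabla(u^n-u)$. The Euler equations also give

$$\int_\Omega D(p,q)=\Delta_i^n,\qquad \int_\Omega D(p+\nabla e_i^n,q)=F(u^n+e_i^n)-F(\hat u_i^n)\le\Delta_i^n.$$

Hence $\int D(p+\nabla e_i^n,p)\le C\Delta_i^n$ by (5). Each function occurring in iteration $n$ is a convex combination of $u^n-u$ and the functions $u^n-u+e_i^n$. Since $D$ is convex in its first argument, another use of (5) bounds each defect in this iteration by $C\sum_i\Delta_i^n$. There are at most $1/\alpha$ such defects, so (9) gives $\sum_k\varepsilon_k\le Cd_0/(\alpha^2\gamma)$. □

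Let $c_1\le0\le c_2$, and let $z_0\in V$ satisfy $c_1\le z_0-y_0\le c_2$. The *play* of the chain with range $[c_1,c_2]$ is the sequence

$$z_k=\min\{y_k+c_2,\ \max\{z_{k-1},\,y_k+c_1\}\}.$$

At each point it moves as little as possible while keeping $z_k-y_k$ in $[c_1,c_2]$.

**Lemma 3.2** *The play is a chain with the same fields $q_k$. With $G_k=\{z_k\ne z_{k-1}\}$, we have $G_k\subset\{y_k\neq y_{k-1}\}$ and, for every $N$,*

$$\mathcal E(z_N)+\sum_{k=1}^N\int_{G_k}D(\nabla z_{k-1},q_k)=\mathcal E(z_0)+\sum_{k=1}^N\int_{G_k}D(\nabla y_k,q_k). \tag{10}$$

*If $z_0=y_0$, both sides are at most $E$, and the play has size at most $3E$.*

**Proof.** The value $z_k$ is the point of $[y_k+c_1,y_k+c_2]$ nearest to $z_{k-1}$. This interval contains $z_{k-1}+y_k-y_{k-1}$, so $|z_k-z_{k-1}|\le|y_k-y_{k-1}|$. Therefore $z_k\in V$, and (8) holds for the play. Taking $\psi=z_k-z_{k-1}$ in (8), we obtain

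$$\mathcal E(z_{k-1})-\mathcal E(z_k)=\int_{G_k}\big(D(\nabla z_{k-1},q_k)-D(\nabla z_k,q_k)\big).$$

On $G_k$ the difference $z_k-y_k$ equals $c_1$ or $c_2$, so $\nabla z_k=\nabla y_k$ there. Summation gives (10), and the remaining assertions follow from it. □

The choice $c_1=c_2=0$ gives

$$\mathcal E(y_0)-\mathcal E(y_N)=\sum_{k=1}^N\int_{\{y_k\ne y_{k-1}\}}\big(D(\nabla y_{k-1},q_k)-D(\nabla y_k,q_k)\big). \tag{11}$$

Next we measure how much energy can be removed by a change of amplitude at most $h$:

$$\Psi_h(y)=\mathcal E(y)-\inf\{\mathcal E(z):z\in V,\ |z-y|\le h\}.$$

The competitor $z=\operatorname{sgn}(y)(|y|-h)^+$ shows that

$$\int_{\{|y|\le h\}}\Phi(\nabla y)\le\Psi_h(y). \tag{12}$$

The following lemma prevents energy from passing to smaller and smaller amplitudes.

**Lemma 3.3** *For each $y\in V$, $\Psi_h(y)\to0$ as $h\to0$. For every chain and every $h\ge0$,*

$$\Psi_h(y_N)\le\Psi_h(y_0)+\sum_{k=1}^N\int_{\{y_k\ne y_{k-1}\}}D(\nabla y_k,q_k). \tag{13}$$

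**Proof.** As $h\to0$, the minimizers in the definition of $\Psi_h(y)$ are bounded in $V$ and tend to $y$ in $L^\infty$. The first assertion follows from weak lower semicontinuity.

For the second, take $z_N\in V$ with $|z_N-y_N|\le h$. Starting from $z_N$, run the play with range $[-h,h]$ along the reversed chain. It ends at a function $z_0$ with $|z_0-y_0|\le h$, and (10) gives

$$\mathcal E(z_0)-\mathcal E(z_N)\le\sum_{k=1}^N\int_{\{y_k\ne y_{k-1}\}}D(\nabla y_{k-1},q_k).$$

Subtract (11) and take the supremum over $z_N$. □

It remains to control oscillations of a fixed amplitude. Fix $x\in\Omega$ and a level $t$ different from all the values $y_k(x)$. An *excursion* at level $t$ is a maximal interval of indices on which $y_k(x)-t$ has one sign. It is called *upper* or *lower* according to this sign. The *height* of a finite excursion is the maximum of $|y_k(x)-t|$ on it, and its *tip* is the first index at which this maximum is attained.

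Step $k$ *crosses* $t$ if $t$ lies between $y_{k-1}(x)$ and $y_k(x)$. Let $\lambda_k(h,x)$ be the Lebesgue measure of the set of levels that are crossed by step $k$ and for which the excursion ending at $k-1$ has height greater than $h$. This number depends only on $y_0(x),\dots,y_k(x)$.

**Lemma 3.4** *If a chain has size $E$ and $|y_k|\le R$ for all $k$, then*

$$\sum_k\int_\Omega\lambda_k(h,x)\,D(0,q_k)\,dx\le CR\,(R/h)^{s+2}E,\qquad 0<h\le R. \tag{14}$$

The bound does not depend on the length of the chain. Its proof is deferred to §4.

### 3.4 The convergence of the parallel and successive methods

**Theorem 3.5** *Assume (3) and (7), and let $u^n$ be generated by Algorithm 2.1 or Algorithm 2.2. If*

$$\sup_n\|u^n-u\|_{L^\infty}<\infty, \tag{15}$$

*then $F(u^n)\to F(u)$ and $\|u^n-u\|_V\to0$. Condition (15) holds in each of the following cases:*

1. *$s>d$, for any $f$, $g$, $u^0$ and $\gamma$;*
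2. *$\gamma=1$ and $u^0-u\in L^\infty(\Omega)$.*

**Proof.** In case 1, (15) follows from coercivity and the embedding $V\subset L^\infty$. In case 2, suppose that $|u^n-u|\le R$. Truncating $\hat u_i^n-u$ at $\pm R$ gives another element of $u^n-u+V(\Omega_i^n)$ with no larger energy. By uniqueness, $|\hat u_i^n-u|\le R$. Convex combinations preserve this bound, so (15) follows by induction.

Now assume (15), and let $y_k$ be the chain of Lemma 3.1. In the two cases above, and also for Algorithm 2.2, this chain is uniformly bounded. For inexact parallel corrections its intermediate members need not be, so we first modify them.

*Step 1: a bounded chain.* Let $y$ and $y'$ be the errors at the beginning and the end of iteration $n$. Replace each intermediate member by its pointwise projection onto the interval with endpoints $y$ and $y'$. Projection is a contraction, so (8) remains true with the same fields. At almost every point, the gradient of a new member is the gradient of one of the old members of this iteration, counting $y$ and $y'$. The bounds in the proof of Lemma 3.1 hold for integrals over all of $\Omega$, and there are at most $1+1/\alpha$ members. Thus the new chain has finite size, still contains all the errors $u^n-u$, and satisfies $|y_k|\le R$ for some $R>0$.

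Put

$$T_j=\sum_{k>j}\varepsilon_k,\qquad \omega(h)=\limsup_{k\to\infty}\Psi_h(y_k).$$

Lemma 3.3 gives $\omega(h)\le\Psi_h(y_j)+T_j$ for every $j$. Letting first $h\to0$ and then $j\to\infty$, we find that $\omega(h)\to0$ as $h\to0$.

*Step 2: points that will still move carry little energy.* For $0<h\le R$, let

$$Y_j(h)=\Big\{x:\sup_{k>j}|y_k(x)-y_j(x)|>2h\Big\}.$$

We claim that

$$\limsup_{j\to\infty}\int_{Y_j(h)}\Phi(\nabla y_j)\le C\omega(2h). \tag{16}$$

For $c\in(h,2h)$, let $\tau_c(x)$ be the first $k>j$ with $|y_k(x)-y_j(x)|>c$. It is finite on $Y_j(h)$. Start the play with range $[-c,c]$ from $z_j=y_j$. At the point $x$, it first moves at step $\tau_c(x)$. Hence (10), (11) and (13) give

$$\begin{aligned}
\int_{\{\tau_c\le N\}}D(\nabla y_j,q_{\tau_c})
&\le\mathcal E(y_j)-\mathcal E(z_N)+T_j\\
&\le\mathcal E(y_j)-\mathcal E(y_N)+\Psi_{2h}(y_N)+T_j\\
&\le\Psi_{2h}(y_j)+3T_j.
\end{aligned}\tag{17}$$

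We may let $N\to\infty$ on the left.

For almost every $c$, step $\tau_c(x)$ crosses one of the levels $y_j(x)\pm c$. The excursion that it ends contains $j$, and so has height at least $c>h$. Therefore, on $Y_j(h)$,

$$\int_h^{2h}D(0,q_{\tau_c})\,dc\le\sum_{k>j}\lambda_k(h,x)D(0,q_k).$$

By (5), $\Phi(\nabla y_j)\le C(D(\nabla y_j,q_{\tau_c})+D(0,q_{\tau_c}))$. Averaging over $c$ and using (17), we obtain

$$\int_{Y_j(h)}\Phi(\nabla y_j)\le C\big(\Psi_{2h}(y_j)+T_j\big)+\frac Ch\sum_{k>j}\int_\Omega\lambda_k(h,x)D(0,q_k).$$

By Lemma 3.4, the last sum is the tail of a convergent series. This proves (16).

*Step 3: the chain converges weakly.* Let

$$Z_h=\{\limsup_ky_k-\liminf_ky_k>4h\},\qquad Z=\bigcup_{h>0}Z_h.$$

The set $Z_h$ is contained in every $Y_j(h)$. If $v$ is a weak cluster point of the chain, lower semicontinuity and (16) give $\int_{Z_h}\Phi(\nabla v)\le C\omega(2h)$. Letting $h\to0$ shows that $\nabla v=0$ almost everywhere on $Z$.

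Outside $Z$ the chain converges pointwise, and by Rellich's theorem its limit equals $v$ there. Consequently, any two weak cluster points have the same gradient both on $Z$ and outside $Z$. They coincide, so $y_k$ converges weakly to some $v\in V$.

*Step 4: the limit is zero.* Let $B$ be a ball contained in infinitely many $\Omega_i^n$, and consider the corresponding functions $\hat y=\hat u_i^n-u$. They satisfy $\operatorname{div}J(\nabla\hat y)=0$ in $B$. Since $\Delta_i^n\to0$ by (9), we have $\|\hat u_i^n-u^n\|_V\to0$. Thus $\hat y\to v$ weakly in $V$ and strongly in $L^s$.

Testing the equation with $\chi(\hat y-v)$, where $0\le\chi\in C_0^\infty(B)$, gives

$$\int_B\chi\,\big(J(\nabla\hat y)-J(\nabla v)\big)\cdot\nabla(\hat y-v)\to0.$$

By (3), the gradients converge in $L^s_{\rm loc}(B)$. Hence $\operatorname{div}J(\nabla v)=0$ in $B$. By (7) and a partition of unity, this equation holds in $\Omega$. Testing it with $v$ yields $v=0$.

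*Step 5: convergence in energy.* A subsequence of the chain tends to zero almost everywhere. It follows that $|y_j|\le2h$ almost everywhere outside $Y_j(h)$. Combining (12) and (16), we get

$$\limsup_{j\to\infty}\mathcal E(y_j)\le(C+1)\,\omega(2h).$$

Let $h\to0$. Then $d_n\to0$, and convergence in norm follows from (4). □

**Remark 3.1** Beyond Step 1, the bound (15) is needed only in order to apply Lemma 3.4. We do not know whether it can be omitted when $s\le d$.

### 3.5 Error estimates for the exact successive method

For exact successive corrections, the sum in (13) vanishes. This gives quantitative information. Write $\rho(x)=\operatorname{dist}(x,\partial\Omega)$ and $r=\max\{2,s'\}$.

**Theorem 3.6** *Assume (3), and consider Algorithm 2.2 with $\gamma=1$.*

1. *For any subdomains and any $u^0$, the inequality $\|u^n-u\|_{L^\infty}\le h$ implies $d_n\le\Psi_h(u^0-u)$. In particular, suppose that*
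$$|\langle F'(u^0),v\rangle|\le B\|v\|_{L^\infty}\quad\text{for all }v\in V\cap L^\infty. \tag{18}$$
*Then $d_n\le B\|u^n-u\|_{L^\infty}$.*

2. *Let $\Omega_1,\dots,\Omega_m$ be visited cyclically, and let $\theta_1,\dots,\theta_m$ be a smooth partition of unity on $\Omega$ subordinate to these sets. Assume (18) and, for some $\beta>0$ and $\mu\ge0$,*
$$|\nabla\theta_i|\le B\rho^{-\mu},\qquad |u^n-u|\le B\rho^\beta\quad\text{for all }i,n. \tag{19}$$
*Then $d_n=O(n^{-\nu})$, where $\nu=\beta/(r(\beta+\mu))$.*

**Proof.** Lemmas 3.1 and 3.3 give $\Psi_h(u^n-u)\le\Psi_h(u^0-u)$. Under (18), convexity gives $\Psi_h(u^0-u)\le Bh$. Part 1 now follows from (12).

In part 2, the constants may depend on all the data. On bounded sets, (3), (4) and Hölder's inequality give

$$\|J(p)-J(q)\|_{L^{s'}}\le C\Big(\int_\Omega D(p,q)\Big)^{1/r}.$$

For each $i$, one of $F'(u^{n+1}),\dots,F'(u^{n+m})$ vanishes on $V(\Omega_i)$. Thus the restriction of $F'(u^n)$ to $V(\Omega_i)$ has norm at most $C(d_n-d_{n+m})^{1/r}$.

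Let $0<h\le1$, $y=u^n-u$ and $z=\operatorname{sgn}(y)(|y|-h)^+$. By (19), $z$ vanishes where $\rho<(h/B)^{1/\beta}$. Hence $\theta_iz\in V(\Omega_i)$ and $\|\theta_iz\|_V\le Ch^{-\mu/\beta}$. Convexity gives

$$\mathcal E(z)\le\int_\Omega J(\nabla z)\cdot\nabla z=\sum_i\langle F'(u^n),\theta_iz\rangle.$$

Together with (12), this yields

$$d_n\le Bh+Ch^{-\mu/\beta}(d_n-d_{n+m})^{1/r}.$$

Some $k\le n$ satisfies $d_k-d_{k+m}\le md_0/n$. Apply the last estimate at this index, use $d_n\le d_k$, and take $h=n^{-\nu}$. □

If $s>d$, Morrey's inequality gives the second condition in (19), with $\beta=1-d/s$ and a suitable $B$, on every bounded open set.

## 4 Estimation of the level crossings

This section proves Lemma 3.4. It suffices to consider a finite chain $y_0,\dots,y_N$ of size $E$ with $|y_k|\le R$. Write $p_k=\nabla y_k$. After removing a null set, we may assume that $y_j(x)=y_k(x)$ implies $p_j(x)=p_k(x)$.

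### 4.1 Valleys and excursions

Fix $x$ and regard the $y_k$ as real numbers. For $c\ge0$, the *$c$-basin* of an index $j$ is the maximal interval of indices containing $j$ on which $y_k\le y_j+c$. We call $j$ a *$c$-valley* if it is the first minimizer of the sequence on its $c$-basin. A $c$-valley is also a $c'$-valley for $0\le c'\le c$.

Let $z^c$ be the play with range $[-c,0]$ starting from $y_0$:

$$z_0^c=y_0,\qquad z_k^c=\min\{y_k,\max\{z_{k-1}^c,y_k-c\}\}. \tag{20}$$

Since $z_k^c$ lies between $z_{k-1}^c$ and $y_k$, we have $|z_k^c|\le R$. The following facts about real sequences are proved in the appendix.

**Lemma 4.1**

1. *If $j$ is a $c$-valley, then $z_k^c=y_j$ for all $k\ge j$ in its $c$-basin. At most one $c$-valley has a $c$-basin ending at a given index.*
2. *For $\eta\ge0$, the $c$-valleys of $z^\eta$ are exactly the $(\eta+c)$-valleys of $y$. The two sequences agree at these indices.*
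3. *Let $\delta>0$, and let $\Gamma=\vartheta+\delta\mathbb Z$ contain none of the $y_k$. There is an injective map $\pi$, defined on the $\delta$-valleys other than the first global minimizer, with the following property. For some $t\in\Gamma$, the indices $j$ and $\pi(j)$ are the tips of a lower excursion and an adjacent upper excursion at level $t$, respectively. This upper excursion contains neither $0$ nor $N$.*

Define

$$S_c(y)=\int_\Omega\ \sum_{j\text{ a }c\text{-valley at }x}\Phi(p_j)\,dx,\qquad U(y)=\sum_k\int_\Omega(y_k-y_{k-1})^+D(0,q_k)\,dx.$$

The quantity $S_c(y)$ is nonincreasing in $c$ and is at most $(N+1)E$. By part 2 of Lemma 4.1,

$$S_c(z^\eta)=S_{\eta+c}(y). \tag{21}$$

Call a $c$-valley *terminal* if its $c$-basin contains $N$. By part 1 and Lemma 3.2, the terminal $c$-valleys contribute at most $\mathcal E(z_N^c)\le E$ to $S_c(y)$. For $c=2R$, this bounds the contribution of the first global minimizer.

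If step $k$ crosses $t$, let $a(k,t)$ and $b(k,t)$ be the tips of the excursions containing $k-1$ and $k$, respectively. Put

$$X(x)=\sum_k\int_{\{t:\ k\text{ crosses }t\}}\big(D(p_{a(k,t)},q_k)+D(p_{b(k,t)},q_k)\big)\,dt.$$

**Lemma 4.2** *We have $\int_\Omega X\,dx\le8RE$.*

**Proof.** For $1\le k\le N$, let $B_{jk}(c)$ be the set of points at which $j$ is a $c$-valley whose $c$-basin ends at $k-1$. For fixed $k$ and $c$, these sets are disjoint. On $B_{jk}(c)$, part 1 of Lemma 4.1 gives

$$z_{k-1}^c=y_j<y_k-c\le z_k^c.$$

Thus (10) implies

$$\sum_{j,k}\int_{B_{jk}(c)}D(p_j,q_k)\,dx\le E.$$

Apart from finitely many levels, step $k$ crosses $t$ upwards with $a(k,t)=j$ exactly when $t>y_j$ and $x\in B_{jk}(t-y_j)$. Integrating over $0<c<2R$ therefore bounds the terms with $a(k,t)$ and upward steps by $2RE$. The other three types of terms follow by reflection and reversal of the chain. □

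### 4.2 Two inequalities between $S$ and $U$

**Lemma 4.3** *For $h,\delta\in(0,R]$ and $M\ge1$,*

$$hS_h(y)\le C\big(U(y)+RE\big), \tag{22}$$

$$U(y)\le CR\Big(S_0(y)-S_\delta(y)+\frac{S_\delta(y)}M+\frac{M^sR}{\delta}E\Big). \tag{23}$$

**Proof.** Let $j$ be an $h$-valley that is not terminal. For almost every $t\in(y_j,y_j+h)$, there is an upward step $k$ crossing $t$ with $a(k,t)=j$. For this step, (5) gives

$$\Phi(p_j)\le C\big(D(0,q_k)+D(p_j,q_k)\big).$$

Integrate in $t$, sum over $j$ and integrate in $x$. Lemma 4.2 and the bound for terminal valleys then give (22).

To prove (23), put $w_k=(y_k+R)/(2R)\in[0,1]$ and

$$\psi_k=R\,(w_k^2-w_{k-1}^2)^+.$$

Since $0\le\psi_k\le|y_k-y_{k-1}|$, this function may be used in (8). Its gradient is $w_kp_k-w_{k-1}p_{k-1}$ where $y_k>y_{k-1}$, and zero elsewhere. Use the identity

$$J(q)\cdot p=\Phi(p)-D(p,q)+D(0,q).$$

On $\{y_k>y_{k-1}\}$ it gives

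$$J(q_k)\cdot\nabla\psi_k\ge w_k\Phi(p_k)-w_{k-1}\Phi(p_{k-1})-D(p_k,q_k)+\frac{y_k-y_{k-1}}{2R}D(0,q_k).$$

Integrating and summing over $k$, we find

$$\frac{U(y)}{2R}\le E+\int_\Omega Q\,dx,\qquad Q=\sum_{k:\,y_k>y_{k-1}}\big(w_{k-1}\Phi(p_{k-1})-w_k\Phi(p_k)\big). \tag{24}$$

We estimate $Q$ at a fixed point. A step with $y_k=y_{k-1}$ leaves $w_k\Phi(p_k)$ unchanged and can be ignored. The sum then telescopes along each maximal ascending run. It leaves a positive term at the $0$-valley from which the run starts, and a negative term at the last upward step of the run.

Choose a grid $\Gamma$ as in part 3 of Lemma 4.1. Each $\pi(j)$ is the last upward step of a run, and $w_{\pi(j)}\ge w_j$. By (6),

$$w_j\Phi(p_j)-w_{\pi(j)}\Phi(p_{\pi(j)})\le CM^{-1}\Phi(p_j)+CM^sD(p_j,p_{\pi(j)}).$$

Let $\mathcal V_c$ be the set of $c$-valleys, and let $j_*$ be the first global minimizer. Since $\pi$ is injective,

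$$Q\le\Phi(p_{j_*})+\sum_{j\in\mathcal V_0\setminus\mathcal V_\delta}\Phi(p_j)+\frac CM\sum_{j\in\mathcal V_\delta}\Phi(p_j)+CM^s\sum_{j\in\mathcal V_\delta\setminus\{j_*\}}D(p_j,p_{\pi(j)}). \tag{25}$$

Each pair $\{j,\pi(j)\}$ equals $\{a(k,t),b(k,t)\}$ for some step $k$ crossing some $t\in\Gamma$. Different $j$ give different $(k,t)$. By (5), the last sum in (25) is therefore at most

$$C\sum_{t\in\Gamma}\ \sum_{k\text{ crossing }t}\big(D(p_{a(k,t)},q_k)+D(p_{b(k,t)},q_k)\big).$$

The average of this expression over $\vartheta\in(0,\delta)$ is $CX(x)/\delta$. The other terms in (25) do not depend on $\vartheta$. Integrating in $x$ and using Lemma 4.2, we obtain

$$\int_\Omega Q\le E+S_0(y)-S_\delta(y)+\frac CMS_\delta(y)+\frac{CM^sR}{\delta}E.$$

Together with (24), this proves (23). □

### 4.3 Removal of the shallow valleys

The term $S_0-S_\delta$ in (23) comes from valleys that are too shallow to be paired. We make it small by passing to a suitable play.

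**Proof of Lemma 3.4.** Write $S(c)=S_c(y)$. Let $0<h\le R$, let $M$ be a positive integer, and put $\delta=h/M$. Since $S$ is nonincreasing, one of the numbers $\eta=h,h+\delta,\dots,2h-\delta$ satisfies

$$S(\eta)-S(\eta+\delta)\le S(h)/M.$$

The chain $z^\eta$ is bounded by $R$ and has size at most $3E$. Applying (23) to it and using (21), we get

$$U(z^\eta)\le CR\Big(\frac{S(h)}M+M^{s+1}\frac RhE\Big). \tag{26}$$

Moreover, $S(3h)\le S(\eta+h)=S_h(z^\eta)$. Thus (22) gives, for some $C_0\ge1$,

$$S(3h)\le C_0\frac Rh\Big(\frac{S(h)}M+M^{s+1}\frac RhE\Big).$$

Choose $M=\lceil3^{s+4}C_0R/h\rceil$. Then

$$(3h)^{s+3}S(3h)\le\tfrac13h^{s+3}S(h)+CR^{s+3}E,\qquad0<h\le R.$$

The supremum of $h^{s+3}S(h)$ over $0<h\le3R$ is finite, because $S\le(N+1)E$. We can therefore take suprema and absorb the first term on the right. This gives

$$S(h)\le C(R/h)^{s+3}E,$$

with a constant independent of $N$. Inserting this bound in (26) yields

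$$U(z^\eta)\le CR(R/h)^{s+2}E. \tag{27}$$

Finally, suppose that step $k$ of $y$ crosses $t$ upwards and ends an excursion of height greater than $2h$. Let $a$ be the tip of that excursion. Then $z_a^\eta\le y_a<t-\eta$. By (20), $z^\eta$ stays below $t-\eta$ up to the index $k-1$, whereas $z_k^\eta\ge y_k-\eta>t-\eta$. Hence

$$\lambda_k(2h,x)\le(z_k^\eta-z_{k-1}^\eta)^+$$

at every upward step. The contribution of these steps is bounded by (27), and the downward steps are treated by reflection. Replacing $h$ by $h/2$ proves (14). □

## 5 Some applications

### 5.1 Nonlinear elliptic equations

Consider

$$-\nabla\cdot\big(a(x)(\kappa^2+|\nabla u|^2)^{(s-2)/2}\nabla u\big)=f\ \text{ in }\Omega,\qquad u-g\in W_0^{1,s}(\Omega), \tag{28}$$

where $a$ is measurable and lies between two positive constants. Condition (3) holds, including in the degenerate and singular cases with $\kappa=0$.

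If $f$ and $g$ are bounded, then $u$ is bounded [11, Chapter 4]. By Theorem 3.5, the exact methods then converge in norm from every bounded $u^0\in g+V$, for any subdomains satisfying (7). One example is Poincaré's sweeping process, in which the equation is solved repeatedly on countably many balls that cover $\Omega$.

If $a=1$, $\kappa=0$ and $f=g=0$, the exact successive method is the alternating algorithm of best approximation in $V$. For $s>d$, it therefore converges from every starting point for the subspaces $V(\Omega_i)$ of any finite open cover, whether or not their sum is closed.

### 5.2 An overlap that vanishes at the boundary

Let $\mu>1$ and

$$\Omega=(0,1)\times(-1,1),\qquad\Omega_1=\Omega\cap\{x_2<x_1^\mu\},\qquad\Omega_2=\Omega\cap\{x_2>-x_1^\mu\}.$$

This decomposition is not stable. To see this, take a scaled bump $v$ supported in the disc of radius $t/2$ about $(t,0)$ and equal to one on the concentric disc of radius $t/4$. Then $\|v\|_V^s$ is of order $t^{2-s}$.

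In any splitting $v=v_1+v_2$ with $v_i\in V(\Omega_i)$, the function $v_1$ changes by one across a strip whose length is of order $t$ and whose width is of order $t^\mu$. Hölder's inequality gives $\|v_1\|_V^s\ge c\,t^{1-\mu(s-1)}$ for small $t$. Hence $\|v_1\|_V/\|v\|_V\to\infty$ as $t\to0$, and the constant $C_1$ of [19] is infinite.

Theorem 3.5 applies nevertheless. A rate is also available for (28) with $a=1$, $\kappa=0$, $g=u^0=0$ and $f\in L^\infty$. Let $\ell$ be the distance to any one side of $\Omega$. For a large constant $c$, the function

$$c\big(2^{s'}-(2-\ell)^{s'}\big)$$

is a supersolution, and its negative is a subsolution. By comparison, it bounds $|u|$ and all $|u^n|$. Thus (19) holds with $\beta=1$, if $\theta_1$ is chosen as a smooth step function of $x_2/x_1^\mu$. Theorem 3.6 gives

$$d_n=O\big(n^{-1/(r(1+\mu))}\big)$$

for the exact alternating method. We do not claim that this exponent is sharp.

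### 5.3 Finite element approximations

Fix a finite open cover $\Omega_1,\dots,\Omega_m$. Let $g=u^0=0$, and suppose that $u$ is bounded. Let $V_{i,l}\subset V(\Omega_i)$, $l=1,2,\dots$, be finite-dimensional spaces such that $\operatorname{dist}(v,V_{i,l})\to0$ for every $v\in V(\Omega_i)$.

Denote by $u_l$ the minimizer of $F$ on $\sum_iV_{i,l}$. Let $u_l^n$ be the iterates obtained with exact minimization over these spaces, either cyclically or in parallel with fixed positive weights. Then

$$\lim_{n\to\infty}\ \sup_l\big(F(u_l^n)-F(u_l)\big)=0. \tag{29}$$

Thus the number of iterations needed for a given tolerance is bounded independently of the mesh, even when the discrete stability constants tend to infinity.

To prove (29), first observe that $u_l^n\to u^n$ as $l\to\infty$ for each fixed $n$. Indeed, if this holds at step $n$, the approximation property makes each discrete correction a minimizing sequence for the corresponding continuous local problem. That sequence converges in norm by (4).

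Given $\epsilon>0$, use Theorem 3.5 to choose $n_0$ with $d_{n_0}<\epsilon$. For all large $l$ and all $n\ge n_0$,

$$F(u_l^n)-F(u_l)\le F(u_l^{n_0})-F(u)<2\epsilon.$$

Each of the finitely many remaining decompositions is finite-dimensional and hence stable, so its iterates converge by [19].

## 6 Appendix

**Proof of Lemma 4.1.** Formula (20) gives

$$y_k-c\le z_k^c\le y_k,\qquad\min\{y_k,z_{k-1}^c\}\le z_k^c\le\max\{z_{k-1}^c,y_k-c\}. \tag{30}$$

*Part 1.* Let $I$ be the $c$-basin of the $c$-valley $j$, and put $v=y_j$. Either $I$ starts at $0$, where $z_0^c=y_0\ge v$, or $z^c>v$ at the index preceding $I$. On $I$ we have $y_k-c\le v\le y_k$. By (30), $z^c\ge v$ on $I$, with equality at $j$ and at all later indices of $I$.

If two $c$-valleys have basins ending at the same index, they therefore have the same value. They then have the same basin, and so they coincide.

*Part 2.* Write $z=z^\eta$. Suppose first that $j$ is an $(\eta+c)$-valley of $y$, with basin $I$ and value $v$. At any index adjacent to $I$, (30) gives $z>v+c$. Inside $I$, it gives $z>v$ before $j$, $z_j=v$, and $z\ge v$ after $j$. Hence $j$ is a $c$-valley of $z$.

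Conversely, let $j$ be a $c$-valley of $z$, with value $v$. Either $j=0$ or $z_{j-1}>z_j$, and in both cases $y_j=v$. Let $I$ be the $(\eta+c)$-basin of $j$ for $y$. By (30), once $z\le v+c$ at an index of $I$, this remains true at all later indices of $I$.

In particular, every $k>j$ in $I$ belongs to the $c$-basin of $j$ for $z$, so $y_k\ge z_k\ge v$. If some $k<j$ in $I$ had $y_k\le v$, then $z_k\le v$, and $k$ would belong to that basin too. This would contradict the fact that $j$ is its first minimizer. Thus $j$ is an $(\eta+c)$-valley of $y$.

*Part 3.* Let $j$ be a $\delta$-valley other than the first global minimizer. It is the tip of a lower excursion at the level of $\Gamma$ that lies in $(y_j,y_j+\delta)$. It is not such a tip at levels above $\max_ky_k$. Let $t\in\Gamma$ be the largest level at which $j$ is the tip of a lower excursion, and denote that excursion by $I_0$.

Let $I$ be the lower excursion at level $t+\delta$ that contains $I_0$. Its tip $j'$ differs from $j$. We have $y_{j'}\le y_j<t$, and $j'\notin I_0$, since otherwise $j'$ would be the tip of $I_0$.

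Let $I_1$ be the upper excursion at level $t$ adjacent to $I_0$ on the side of $j'$, and define $\pi(j)$ to be its tip. The interval $I_1$ lies strictly between $j$ and $j'$. It therefore contains neither $0$ nor $N$, and it is contained in $I$. In particular,

$$t<y_{\pi(j)}<t+\delta.$$

Consequently $\pi(j)$ determines $t$, and then $I_1$, $I$ and $j'$. The interval $I_0$ is the excursion adjacent to $I_1$ on the side away from $j'$, and $j$ is its tip. Hence $\pi$ is injective. □

## References

[1] L. Badea. Convergence rate of a Schwarz multilevel method for the constrained minimization of nonquadratic functionals. *SIAM J. Numer. Anal.*, 44:449–477, 2006.

[2] C. Bargetz and E. Medjic. On the rate of convergence of iterated Bregman projections and of the alternating algorithm. arXiv:1905.00605, 2019.

[3] J. W. Barrett and W. B. Liu. Finite element approximation of the $p$-Laplacian. *Math. Comp.*, 61:523–537, 1993.

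[4] M. Brokate and J. Sprekels. *Hysteresis and Phase Transitions.* Springer, 1996.

[5] F. Deutsch. The alternating method of von Neumann. In *Multivariate Approximation Theory*, pages 83–96. Birkhäuser, 1979.

[6] L. Diening and F. Ettwein. Fractional estimates for non-differentiable elliptic systems with general growth. *Forum Math.*, 20:523–556, 2008.

[7] I. Halperin. The product of projection operators. *Acta Sci. Math. (Szeged)*, 23:96–99, 1962.

[8] J. Heinonen, T. Kilpeläinen, and O. Martio. *Nonlinear Potential Theory of Degenerate Elliptic Equations.* Oxford University Press, 1993.

[9] B. Jiang, J. Park, and J. Xu. Randomized subspace correction methods for convex optimization. arXiv:2507.01415, 2025.

[10] E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 223:175–186, 2014.

[11] O. A. Ladyzhenskaya and N. N. Ural'tseva. *Linear and Quasilinear Elliptic Equations.* Academic Press, 1968.

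[12] Y.-J. Lee and J. Park. On the linear convergence of additive Schwarz methods for the $p$-Laplacian. arXiv:2210.09183.

[13] P.-L. Lions. On the Schwarz alternating method. I. In *First International Symposium on Domain Decomposition Methods for Partial Differential Equations*, pages 1–42. SIAM, 1988.

[14] P.-L. Lions. On the Schwarz alternating method. II. Stochastic interpretation and order properties. In *Domain Decomposition Methods*, pages 47–70. SIAM, 1989.

[15] J. Park. Additive Schwarz methods for convex optimization as gradient methods. *SIAM J. Numer. Anal.*, 58:1495–1530, 2020.

[16] A. Pinkus. The alternating algorithm in a uniformly convex and uniformly smooth Banach space. *J. Math. Anal. Appl.*, 421:747–753, 2015.

[17] H. Edelsbrunner, D. Letscher, and A. Zomorodian. Topological persistence and simplification. *Discrete Comput. Geom.*, 28:511–533, 2002.

[18] X.-C. Tai and P. Tseng. Convergence rate analysis of an asynchronous space decomposition method for convex minimization. *Math. Comp.*, 71:1105–1135, 2002.

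[19] X.-C. Tai and J. Xu. Global convergence of subspace correction methods for convex optimization problems. Report 114, Department of Mathematics, University of Bergen, 1998.

[20] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308, 1971.
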